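# SHARP TAUBERIAN THEOREMS FOR IMPLICIT AND EXPLICIT ITERATIVE ALGORITHMS FOR MONOTONE INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the implicit (Browder type) and the explicit (Halpern type) algorithm on one and the same problem. If the step sizes tend to zero and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$, then in every Banach space one algorithm converges strongly exactly when the other does. We then determine how much of a convergence order $\theta\in(0,1]$ passes between them. For step sizes $\kappa/n$ with $\kappa$ not too small, order $\theta$ for the implicit algorithm gives the explicit one order $\theta/2$ in Banach spaces, $3\theta/4$ in Hilbert spaces, and $5\theta/6$ for convex minimization in Hilbert spaces with a fixed anchor. In the opposite direction the orders are $\theta/2$, $2\theta/3$ and $2\theta/3$. All six are best possible. We also find the sharp orders for step sizes $n^{-a}$, $0<a<1$. The Hilbert space results apply to Jung's algorithms for monotone inclusion, variational inequality and fixed point problems, with fixed resolvent parameters.

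*Mathematics Subject Classification.* 47H05, 47H09, 47J25, 40E05.

*Key words and phrases.* Implicit algorithm, explicit algorithm, maximal monotone operator, Tauberian theorem, rate of convergence, minimum-norm point.

## 1. Introduction

Let $C$ be a closed convex set in a real Hilbert space. Consider a continuous pseudocontraction $T:C\to C$, a continuous monotone mapping $A$ on $C$, and a maximal monotone operator $B$ with domain in $C$. Denote their resolvents by $T_r$, $A_\nu$ and $J^B_\lambda$. To find a point of $\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0$, Jung [7] studied the implicit algorithm
$$z_t=T_r\big(t\gamma Vz_t+(I-t\mu G)J^B_\lambda A_\nu z_t\big)\tag{1.1}$$
and the explicit algorithm
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_r\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J^B_\lambda A_\nu x_n\big).\tag{1.2}$$
Here $V$ is Lipschitzian, and $G$ is Lipschitzian and strongly monotone. He proved that both converge strongly to the same point of $\Omega$. We have cancelled a redundant averaging weight in (1.1), and we keep $r,\lambda,\nu$ fixed, whereas [7] lets them vary.

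The model for this pair consists of the path of Browder [4] and the iteration of Halpern [6] for a nonexpansive mapping $S$:
$$z_t=tu+(1-t)Sz_t,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n.\tag{1.3}$$
Usually the path is analyzed first, and the iteration is regarded as a computable substitute for it. This raises a question which separate convergence theorems do not answer: *on a given problem, is the explicit algorithm as good as the implicit one, and conversely?*

For slowly varying steps, with $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$, the iterates track a bounded path; see Lions [9] and Reich [11]. This excludes $\alpha_n\sim1/n$, which Wittmann [14] treated in Hilbert spaces by another method. Shioji and Takahashi [13] deduced convergence of the iteration from that of the path when the norm is uniformly Gâteaux differentiable. Attouch and Cominetti [1] compared a gradient flow with its path when the path has finite length or is traversed slowly.

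As for rates, the residual $\|x_n-Sx_n\|$ is $O(1/n)$ for suitable steps [8, 12], but this does not bound the distance to the limit. Barros et al. [2] bound that distance under a Hölder error bound. For linear $S$, the schemes (1.3) produce Abel and Cesàro means, whose rates are the subject of saturation theory; see [5, 10]. We know of no sharp comparison of the two errors for nonlinear mappings.

In this paper we give such a comparison, with no error bound and no assumption on the length of the path. For (1.3) with $\alpha_n=1/(n+2)$ and $0<\theta\le1$, the result is as follows. Every entry is best possible.

| Class of problems | Implicit order $\theta$ gives explicit order | Explicit order $\theta$ gives implicit order |
|---|---|---|
| Nonexpansive mappings, Banach spaces | $\theta/2$ | $\theta/2$ |
| Nonexpansive mappings or resolvents, Hilbert spaces | $3\theta/4$ | $2\theta/3$ |
| Proximal mappings, Hilbert spaces | $5\theta/6$ | $2\theta/3$ |

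Thus a polynomial rate always passes from one algorithm to the other. Yet either algorithm can be polynomially slower than the other, even for convex minimization. No step size of power type avoids the loss in passing from the implicit algorithm to the explicit one, but piecewise constant steps do.

We first prove that the two kinds of convergence are equivalent in every Banach space. That proof freezes the parameter on short blocks. The idea is taken from Ziliotto's Tauberian theorem [16], which compares normalized iterates and discounted fixed points of operators arising in stochastic games. Our main contributions are the exponents $2/3$, $3/4$ and $5/6$, which depend on cancellations lost by this argument, and the examples showing that the table is sharp.

## 2. Preliminaries and lemmas

We write $a\lesssim b$ if $a\le Mb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $M$ may change from line to line. It is independent of the running variables $n,s,t,i$.

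Let $1\le p\le2$. We call a real Banach space $E$ *$p$-smooth* if there is a mapping $j:E\to E^*$ such that, for all $x,y\in E$,
$$\|j(x)\|\le\|x\|^{p-1},\qquad \|j(x)-j(y)\|\lesssim\|x-y\|^{p-1},\qquad \|x+y\|^p\le\|x\|^p+p\langle y,j(x+y)\rangle,\tag{2.1}$$
where $0^0=1$. Every Banach space is $1$-smooth: let $j(x)$ be a norming functional of $x$. For $p>1$, every $p$-uniformly smooth space is $p$-smooth [15]. A Hilbert space is $2$-smooth with $j=I$.

We use two standard facts about Hilbert spaces [3]. A mapping $S$ defined on the whole space is the resolvent of a maximal monotone operator exactly when $2S-I$ is nonexpansive. If $\phi$ is proper, convex and lower semicontinuous, then $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}=I-\nabla\tilde\phi$, where the Moreau envelope $\tilde\phi$ is convex and has a $1$-Lipschitzian gradient.

For $\{\alpha_n\}\subset(0,1)$ and $\sigma\ge0$, consider the conditions

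- **(A)** $\alpha_n\to0$ and $|\alpha_n-\alpha_{n+1}|\lesssim\alpha_n^2$;
- **(A$_\sigma$)** $\alpha_n\to0$ and $\alpha_n-\alpha_{n+1}\asymp\alpha_n^{2+\sigma}$.

The sequences $\kappa(n+n_0)^{-1/(1+\sigma)}$ satisfy (A$_\sigma$). Condition (A$_\sigma$) implies (A) and $\alpha_n\asymp(n+1)^{-1/(1+\sigma)}$. It also gives a constant $K_0$ with
$$0<1/\alpha_{n+1}-1/\alpha_n\le K_0.\tag{2.2}$$
We put $\mathcal N(t)=\{n:t/2<\alpha_n\le t\}$.

**Lemma 2.1.** *Assume* (A$_\sigma$). *Let $\kappa>0$ and $b_n\asymp\alpha_n$, with $\liminf b_n\alpha_n/(\alpha_n-\alpha_{n+1})>\kappa$. Suppose that $\Phi_n,e_n\ge0$ satisfy, for large $n$ and $i$,*
$$\Phi_{n+1}\le(1-b_n)\Phi_n+M\alpha_n^{1+\kappa}+e_n,\qquad\sum_{n\in\mathcal N(2^{-i})}e_n\lesssim2^{-i\kappa}.$$
*Then $\Phi_n=O(\alpha_n^\kappa)$.*

*Proof.* Let $m_i$ be the first index with $\alpha_{m_i}\le2^{-i}$. On $\mathcal N(2^{-i})$ we have $\alpha_n^{1+\kappa}\lesssim b_n2^{-i\kappa}$. Hence
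$$\Phi_n\le\exp\Big(-\sum_{m_i\le l<n}b_l\Big)\Phi_{m_i}+M2^{-i\kappa},\qquad m_i\le n\le m_{i+1}.$$
Since $\alpha_{m_i}/\alpha_{m_{i+1}}\to2$, there is $\kappa'>\kappa$ such that the exponential is at most $2^{-\kappa'}$ for $n=m_{i+1}$ and large $i$. So $2^{i\kappa}\Phi_{m_i}$ is bounded, and the claim follows. □

**Lemma 2.2.** *Assume* (A$_\sigma$), *and let $r\gtrsim t^{2+\sigma}$. Let $\psi$ be monotone on an interval $I$, and let $I_n\subset I\cap[\alpha_n-r,\alpha_n+r]$ be intervals. Then*
$$\sum_{n\in\mathcal N(t)}\operatorname{osc}_{I_n}\psi\lesssim r\,t^{-2-\sigma}\operatorname{osc}_I\psi .$$

*Proof.* Two of these intervals are disjoint if their indices differ by at least $Mrt^{-2-\sigma}$. So they split into $O(rt^{-2-\sigma})$ families of disjoint intervals. Each family contributes at most $\operatorname{osc}_I\psi$. □

## 3. Iterative algorithms

The following assumptions are in force from now on:

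- $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $D\subset E$ is convex;
- $S:C\to D$ and $P:D\to C$ are nonexpansive;
- $W:C\to D$ is $(1-c)$-Lipschitzian, where $0<c\le1$;
- $U_t=(1-t)S+tW$, so that $U_t$ is $(1-ct)$-Lipschitzian;
- $\alpha_n\in(0,1)$ and $0\le\beta_n\le\bar\beta<1$.

The implicit and explicit algorithms are
$$z_t=PU_tz_t\quad(0<t<1),\qquad\quad x_{n+1}=\beta_nx_n+(1-\beta_n)PU_{\alpha_n}x_n\quad(x_0\in C).\tag{3.1}$$
They include (1.3), and also (1.1)–(1.2); see Corollary 4.2.

We speak of the *convex minimization case* when $C=D=E$ is a Hilbert space, $P=I$, $W\equiv u$ is constant, and $S=\operatorname{prox}_\phi$ for a proper convex lower semicontinuous $\phi$.

Put
$$v_t=U_tz_t,\qquad w_t=(W-S)z_t,\qquad y_n=U_{\alpha_n}x_n,\qquad a_n=c(1-\beta_n)\alpha_n.$$
Note that $a_n\asymp\alpha_n$ and that $W-S$ is $2$-Lipschitzian.

**Proposition 3.1.** *Let $s,t\in(0,1)$.*

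1. *$\|x_{n+1}-z_s\|\le(1-a_n)\|x_n-z_s\|+|\alpha_n-s|\,\|w_s\|$.*
2. *Let $E$ be $p$-smooth, and put $b_n=(1-\beta_n)\big(1-(1-c\alpha_n)^p\big)$. Then*
$$\|x_{n+1}-z_s\|^p\le(1-b_n)\|x_n-z_s\|^p+p(1-\beta_n)(\alpha_n-s)\langle w_s,j(y_n-v_s)\rangle.\tag{3.2}$$
*Here $b_n\ge a_n$, and $b_n/a_n\to p$ if $\alpha_n\to0$.*
3. *$ct\|z_t-z_s\|\le|t-s|\,\|w_s\|$. In particular, the path is continuous.*
4. *If $E$ is a Hilbert space and $s<t$, then $\langle w_s,v_t-v_s\rangle\ge0$.*

*Proof.* For $x\in C$ we have
$$U_tx-v_s=(U_tx-U_tz_s)+(t-s)w_s,\qquad\|PU_tx-z_s\|\le\|U_tx-v_s\|.\tag{3.3}$$
Take $(t,x)=(\alpha_n,x_n)$. The triangle inequality gives (1), while (2.1) and the convexity of $\|\cdot\|^p$ give (2). Taking $x=z_t$ gives (3). In a Hilbert space it also gives
$$\|v_t-v_s\|^2\le\|z_t-z_s\|^2+2(t-s)\langle w_s,v_t-v_s\rangle .$$
Since $\|z_t-z_s\|\le\|v_t-v_s\|$, this proves (4). □

**Theorem 3.2.** *Assume* (A), *and let $q\in C$. Then $z_t\to q$ as $t\to0$ if and only if $x_n\to q$.*

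*Proof.* By (A), $|\log(\alpha_{n+1}/\alpha_n)|\lesssim a_n$. Since $\alpha_n\to0$, it follows that $\sum a_n=\infty$.

Fix $h\in(0,1)$. For large $m$, let $m'$ be the least index with $\sum_{m\le n<m'}a_n\ge h$. This sum is at most $2h$. If $s$ lies between $\alpha_m$ and $\alpha_{m+1}$, then $|\log(s/\alpha_n)|\lesssim h$, and so $|\alpha_n-s|\lesssim ha_n$, for $m\le n\le m'$. Proposition 3.1(1) yields
$$\|x_n-z_s\|\le\exp\Big(-\sum_{m\le l<n}a_l\Big)\|x_m-z_s\|+Mh^2\|w_s\|,\qquad m\le n\le m',\tag{3.4}$$
with $M$ independent of $h$.

Suppose that $z_t\to q$. Then $w_s$ is bounded for small $s$, and
$$\|x_{m'}-q\|\le e^{-h}\|x_m-q\|+2\|z_{\alpha_m}-q\|+Mh^2 .$$
Along $m,m',m'',\dots$ the upper limit of $\|x_n-q\|$ is therefore $O(h)$. By (3.4) the same holds along all indices. Let $h\to0$.

Suppose that $x_n\to q$. Every small $s$ lies between $\alpha_m$ and $\alpha_{m+1}$ for some $m=m(s)$ which tends to infinity as $s\to0$. Since $\|w_s\|\le\|(W-S)q\|+2\|z_s-q\|$, (3.4) gives
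$$(1-e^{-h}-Mh^2)\|z_s-q\|\le\|x_m-q\|+\|x_{m'}-q\|+Mh^2 .$$
Hence $\limsup_{s\to0}\|z_s-q\|=O(h)$ for small $h$. Let $h\to0$. □

We turn to rates. Fix $0<\theta\le1$ and $\sigma\ge0$. For $k\ge2$, define
$$\Theta(k)=\theta-\frac{(\theta-\sigma)^+}{k}.$$
For $\sigma=0$ this is $(1-1/k)\theta$. In the next two proofs we attach to a small number $t$ the quantities
$$\delta=t^\theta,\qquad\varepsilon=t^\sigma,\qquad h=t^{(\theta-\sigma)^+/k},\qquad\rho=\delta/h=t^{\Theta(k)}.$$
They satisfy
$$t\le\delta\le\rho,\qquad t^{1/k}\le h\le1,\qquad\varepsilon h^k\le\delta.\tag{3.5}$$

**Theorem 3.3.** *Assume* (A$_\sigma$) *and one of the following:*

- (i) *$E$ is $p$-smooth and $k=p+1$;*
- (ii) *$E$ is a Hilbert space and $k=4$;*
- (iii) *we are in the convex minimization case and $k=6$.*

*Assume also that*
$$\liminf_{n\to\infty}\frac{c(1-\beta_n)\alpha_n^2}{\alpha_n-\alpha_{n+1}}>\Theta(k).\tag{3.6}$$
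*If $\|z_t-q\|=O(t^\theta)$ as $t\to0$, then $\|x_n-q\|=O(\alpha_n^{\Theta(k)})$.*

Condition (3.6) is automatic when $\sigma>0$. For $\alpha_n=\kappa/(n+n_0)$ it reads $\kappa c(1-\limsup\beta_n)>\Theta(k)$. In particular, it holds for (1.3) with $\alpha_n=1/(n+2)$.

*Proof.* Fix $\chi\in(0,1)$ such that (3.6) remains true when its left side is multiplied by $\chi$. We take $n$ large and put $t=\alpha_n$, except in sums over $\mathcal N(t)$, where $\alpha_n\asymp t$.

**Step 1.** *We derive a recursion for cases* (i) *and* (ii). Let $r_n=\varepsilon ht/2$, and let $\pi_n$ be the uniform probability measure on $I_n=[\alpha_n-r_n,\alpha_n+r_n]$. Put
$$\Phi_n=\int\|x_n-z_s\|^p\,d\pi_n(s),\qquad X_n=\Phi_n^{1/p}+\delta,\qquad w=(W-S)q.$$
For $s\in[t/4,2t]$, the hypothesis, (3.3) and $t\le\delta$ give
$$\|z_s-q\|+\|w_s-w\|+\|v_s-Sq\|\lesssim\delta,\qquad\|x_n-q\|+\|y_n-v_s\|+\|x_{n+1}-z_s\|\lesssim X_n.\tag{3.7}$$

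The endpoints of $I_n$ and $I_{n+1}$ differ by $O(\varepsilon t^2)$. So $\pi_{n+1}-\pi_n$ has total variation $O(t/h)$. By (3.7), the function $s\mapsto\|x_{n+1}-z_s\|^p$ oscillates by $O(\delta X_n^{p-1})$ on $[t/4,2t]$. Therefore
$$\Phi_{n+1}\le\int\|x_{n+1}-z_s\|^p\,d\pi_n(s)+Mt\rho X_n^{p-1}.$$

Let $o_n=\sup_{s\in I_n}|\langle w,j(y_n-v_s)-j(y_n-v_t)\rangle|$. For $s\in I_n$ we have
$$(\alpha_n-s)\langle w_s,j(y_n-v_s)\rangle\le(\alpha_n-s)\langle w,j(y_n-v_t)\rangle+Mt\delta X_n^{p-1}+r_no_n .$$
The first term on the right has integral zero with respect to $\pi_n$. We integrate (3.2), and use Young's inequality together with $b_n/a_n\to p$. This yields
$$\Phi_{n+1}\le(1-p\chi a_n)\Phi_n+Mt\rho^p+pr_no_n.\tag{3.8}$$

**Step 2.** *We prove* (i). By (2.1) and (3.7), $o_n\lesssim\delta^{p-1}$. By (3.5),
$$r_no_n\lesssim t\varepsilon h\delta^{p-1}\le t\rho^p.$$
Lemma 2.1 gives $\Phi_n\lesssim\alpha_n^{p\Theta(k)}$, and (3.7) completes the proof.

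**Step 3.** *We prove* (ii). Now $j=I$, so $o_n\le\operatorname{osc}_{I_n}\psi$, where $\psi(s)=\langle w,v_s-Sq\rangle$.

Let $t=2^{-i}$ and $I=[t/4,2t]$. On $I$ we have $|\psi|\lesssim\delta$. Proposition 3.1(4) and (3.7) show that $\psi(s')\ge\psi(s)-M\delta^2$ for $s<s'$ in $I$. Thus $\psi$ is within $M\delta^2$ of the nondecreasing function $\bar\psi(s)=\sup_{[t/4,s]}\psi$.

For $n\in\mathcal N(t)$ it follows that $r_no_n\le Mt\rho^2+e_n$, where $e_n=r_n\operatorname{osc}_{I_n}\bar\psi$. By Lemma 2.2 and $\varepsilon h^4\le\delta$,
$$\sum_{n\in\mathcal N(t)}e_n\lesssim\varepsilon ht\cdot\frac ht\cdot\delta\le\rho^2 .$$
So Lemma 2.1 applies to (3.8) again.

**Step 4.** *In case* (iii), *we estimate the gap in function values.* Put
$$\Psi(x)=\tfrac12\|x-u\|^2-\tilde\phi(x),\qquad F_s=\tilde\phi+s\Psi,\qquad\mathcal G(s,x)=F_s(x)-F_s(z_s).$$
The function $F_s$ is $s$-strongly convex, and $\nabla F_s=I-U_s$ is $1$-Lipschitzian. Hence $z_s$ minimizes $F_s$, and
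$$\Delta_n:=x_{n+1}-x_n=-(1-\beta_n)\nabla F_{\alpha_n}(x_n).$$
Write $\mathcal G_n=\mathcal G(\alpha_n,x_n)$ and $\mathcal G_n'=\mathcal G(\alpha_n,x_{n+1})$. The descent inequality for a gradient step gives
$$0\le\mathcal G'_n\le\mathcal G_n-\tfrac12\|\Delta_n\|^2.$$

From $F_s(z_s)\le F_s(z_{s'})$ we obtain
$$\mathcal G(s',x)\le\mathcal G(s,x)+(s'-s)\big(\Psi(x)-\Psi(z_{s'})\big).\tag{3.9}$$
Interchanging $s,s'$ and adding shows that $\Psi(z_s)$ is nonincreasing in $s$. Also $|\Psi(z_s)-\Psi(q)|\lesssim s^\theta$, because $\Psi$ is Lipschitzian on bounded sets.

Now put $r_n=\varepsilon h^2t$ and $o_n=\Psi(z_{\alpha_{n+1}})-\Psi(z_{\alpha_n+r_n})\ge0$. Apply (3.9) with $s=\alpha_n$ and $x=x_{n+1}$. The choice $s'=\alpha_n+r_n$ gives
$$-\Psi(x_{n+1})\le\mathcal G_n'/r_n-\Psi(z_{\alpha_n+r_n}).$$
The choice $s'=\alpha_{n+1}$ then gives
$$\mathcal G_{n+1}\le\mathcal G'_n+(\alpha_n-\alpha_{n+1})(\mathcal G_n'/r_n+o_n)\le(1+Mt/h^2)\mathcal G'_n+M\varepsilon t^2o_n .$$
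Let $L_n=c_0h^2/t$, where $0<c_0\le1$. Then $L_n\to\infty$ and $L_{n+1}\le(1+Mt)L_n$. Consequently, with $M$ independent of $c_0$,
$$L_{n+1}\mathcal G_{n+1}\le L_n\mathcal G_n-\tfrac12L_n\|\Delta_n\|^2+Mc_0\mathcal G_n+Mr_no_n.\tag{3.10}$$

**Step 5.** *We prove* (iii). We have
$$\|x_{n+1}-q\|^2=\|x_n-q\|^2+2\langle\Delta_n,x_n-z_t\rangle+2\langle\Delta_n,z_t-q\rangle+\|\Delta_n\|^2 .$$
The number $\langle\nabla F_t(x_n),x_n-z_t\rangle$ is at least $t\|x_n-z_t\|^2$, and also at least $\mathcal G_n$. Combine these two bounds with weights $\chi'$ and $1-\chi'$, where $\chi<\chi'<1$. Since $\chi'\|x_n-z_t\|^2\ge\chi\|x_n-q\|^2-M\delta^2$, there is $c_1>0$ such that
$$\|x_{n+1}-q\|^2\le(1-2\chi a_n)\|x_n-q\|^2-c_1\mathcal G_n+\|\Delta_n\|^2+M\delta\|\Delta_n\|+Mt\delta^2 .$$

Add (3.10), and put $\Phi_n=\|x_n-q\|^2+L_n\mathcal G_n$. As $a_nL_n\le c_0$, the term $-c_1\mathcal G_n$ absorbs $Mc_0\mathcal G_n+2\chi a_nL_n\mathcal G_n$ if $c_0$ is small. The terms containing $\Delta_n$ add up to at most $M\delta^2/L_n\lesssim t\rho^2$. Hence
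$$\Phi_{n+1}\le(1-2\chi a_n)\Phi_n+Mt\rho^2+Mr_no_n .$$
By Lemma 2.2 and $\varepsilon h^6\le\delta$,
$$\sum_{n\in\mathcal N(t)}r_no_n\lesssim\varepsilon h^2t\cdot\frac{h^2}{t}\cdot\delta\le\rho^2 .$$
Lemma 2.1 completes the proof. □

**Theorem 3.4.** *Assume* (A$_\sigma$), *and let $E$ be $p$-smooth. If $\|x_n-q\|=O(\alpha_n^\theta)$, then $\|z_t-q\|=O(t^{\Theta(p+1)})$ as $t\to0$.*

*Proof.* Let $k=p+1$ and fix a small $t$. By Theorem 3.2, $\|w_t\|\lesssim1$.

**Step 1.** *We choose a balanced block of indices.* Let $m$ be the first index with $\alpha_m\le t$, and let $N=\lfloor h/(4K_0t)\rfloor\asymp h/t$. By (2.2), $m>N$ and $\alpha_n\asymp t$ for $|n-m|\le N$. For these $n$, the numbers $\gamma_n=(1-\beta_n)(\alpha_n-t)$ therefore satisfy $|\gamma_n|\lesssim\varepsilon ht$. They are positive for $n<m$ and nonpositive for $n\ge m$.

Of the two blocks $[m-N,m)$ and $[m,m+N)$, keep one on which $\sum|\gamma_n|$ is least. Adjoin adjacent indices from the other until the sum of the $\gamma_n$ vanishes or changes sign. We obtain a block $[n_1,n_2)$ with
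$$N\le n_2-n_1\le2N,\qquad\Big|\sum_{n_1\le n<n_2}\gamma_n\Big|\lesssim\varepsilon ht\le\delta .$$

**Step 2.** *We sum* (3.2) *over this block.* Put $d=\|z_t-q\|$. On $[n_1,n_2]$ we have $\|x_n-q\|\le M_1\delta$ for a fixed $M_1$. We may assume $d\ge2M_1\delta$. Then $\|x_n-z_t\|\asymp d$, and the values of $\|x_n-z_t\|^p$ at $n_1$ and $n_2$ differ by $O(\delta d^{p-1})$.

Moreover, $\|U_tq-v_t\|\le d$ and $\|y_n-U_tq\|\lesssim\delta$. Comparing $j(y_n-v_t)$ with $j(U_tq-v_t)$, we get
$$\sum_{n_1\le n<n_2}\gamma_n\langle w_t,j(y_n-v_t)\rangle\lesssim\delta d^{p-1}+\varepsilon h^2\delta^{p-1}.$$
Summation of (3.2) with $s=t$ now gives
$$hd^p\lesssim\delta d^{p-1}+\varepsilon h^2\delta^{p-1}.$$
By (3.5), this implies $d^p\lesssim\rho d^{p-1}+\rho^p$. Hence $d\lesssim\rho$. □

## 4. Sharpness and consequences

Let $E_p$ be the real Banach space of pairs $(\xi,\eta)$, where $\xi\in\mathbb R$ and $\eta=(\eta^i)_{i\ge1}\in\ell_p(\mathbb C)$, with norm $(|\xi|^p+\sum|\eta^i|^p)^{1/p}$. It is $p$-smooth, with $j$ acting on each coordinate by $a\mapsto|a|^{p-2}a$. The space $E_2$ is a Hilbert space.

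**Theorem 4.1.** *Let $0<\theta\le1$ and $1\le p\le2$. Let $\{\alpha_n\}$ satisfy* (A$_\sigma$), *and let $0\le\beta_n\le\bar\beta<1$. Take $C=D=E_p$, $P=I$ and $W\equiv u=x_0=(1,0)$. For each of the following statements there is a mapping $S$, with $2S-I$ nonexpansive, for which it holds.*

- (a) *$\|x_n\|=O(\alpha_n^\theta)$ and $\limsup_{t\to0}t^{-\Theta(p+1)}\|z_t\|>0$. If $p=2$, then $S$ can be chosen to be a proximal mapping.*
- (b) *$\|z_t\|=O(t^\theta)$ and $\limsup_n\alpha_n^{-\Theta(2p)}\|x_n\|>0$.*
- (c) *(For $p=2$.) $S$ is a proximal mapping, $\|z_t\|=O(t^\theta)$ and $\limsup_n\alpha_n^{-\Theta(6)}\|x_n\|>0$.*

In each example the coordinate $\xi$ acts as a clock which switches on a force in the coordinate $\eta^i$. In (a) the force is a pulse too short for the iterates to follow. In (b) it resonates with a rotation. In (c) it pulls towards a turning tangent line of a small circle. The path then stays inside the circle, while the iterates are dragged outwards, roughly along an involute.

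*Proof.* **Step 1.** *We construct the clock.* Given numbers $h_i\in(0,1]$, put
$$\delta_i=8^{-i},\qquad t_i=\delta_i^{1/\theta},\qquad\varepsilon_i=t_i^\sigma,\qquad\lambda_i=\varepsilon_ih_it_i/\delta_i\le1,\qquad J_i=[\delta_i,2\delta_i].$$
Define $f(\xi)=\frac14\big(t_i+\lambda_i(\xi-\delta_i)\big)$ on $J_i$. Interpolate linearly between these intervals. Let $f=0$ on $(-\infty,0]$, and let $f$ be constant on $[2\delta_1,\infty)$.

Then $f$ is nondecreasing and $\frac12$-Lipschitzian, and $f(\xi)\asymp\xi^{1/\theta}$ on $[0,1]$. The constants in Steps 1 and 2 do not depend on the $h_i$.

Let $\zeta_t$ and $\xi_n$ be given by (3.1) for the scalar mapping $\xi\mapsto\xi-f(\xi)$, with anchor $1$ and $\xi_0=1$. The function
$$\ell(\xi)=\frac{f(\xi)}{1-\xi+f(\xi)}\asymp\xi^{1/\theta}$$
is an increasing bijection of $[0,1]$, and $\zeta_t=\ell^{-1}(t)$. Further, $\xi_{n+1}=H_n(\xi_n)$, where $H_n$ is nondecreasing and
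$$\xi-H_n(\xi)=(1-\beta_n)(1-\xi+f(\xi))(\ell(\xi)-\alpha_n).$$
By induction, $\xi_n\ge\xi_{n+1}\ge\zeta_{\alpha_n}$. Hence
$$\xi_n-\xi_{n+1}\asymp d_n:=\ell(\xi_n)-\alpha_n>0.\tag{4.1}$$

For $n\ge m$, let $\bar\xi_n=(\alpha_n/\alpha_m)^\theta$. Then $\bar\xi_n-\bar\xi_{n+1}\lesssim\alpha_n$, while $\bar\xi_n-H_n(\bar\xi_n)\gtrsim\alpha_n/\alpha_m$ if $m$ is large. For a large fixed $m$ we thus have $H_n(\bar\xi_n)\le\bar\xi_{n+1}$, and so $\xi_n\le\bar\xi_n$. Therefore
$$\zeta_t\asymp t^\theta,\qquad\xi_n\asymp\alpha_n^\theta.\tag{4.2}$$

If $\sigma\ge\theta$, then $\Theta(k)=\theta$ for all $k$. In that case the mapping $S(\xi,\eta)=(\xi-f(\xi),\eta)$, which is proximal for $p=2$, proves the theorem.

From now on let $\sigma<\theta$, so that $\varepsilon_i/\delta_i\to\infty$. We work with large $i$ and usually omit this index. The forces below are taken to be zero for the finitely many other $i$.

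**Step 2.** *We show that there is $M_0\ge1$ with the following property. If $\varepsilon h^2/\delta\ge M_0$, then there are indices $n_1<n_2$ such that*
$$N:=n_2-n_1\asymp h/t,\qquad\xi_n\in J,\ \ \alpha_n\asymp t\ \ (n_1\le n\le n_2),\qquad\xi_n-\xi_{n+1}\asymp\delta/N\ \ (n_1\le n<n_2).\tag{4.3}$$

The assumption means that $h/t\ge M_0/\lambda$. In particular $\lambda\ge t$. So on $J$ we have $\ell\asymp t$ and
$$\ell'=\frac{(1-\xi)f'+f}{(1-\xi+f)^2}\asymp\lambda .$$
The indices with $\ell(\delta)\le\alpha_n\le\ell(3\delta/2)$ thus form a block of length $N'\asymp\lambda\delta/(\varepsilon t^2)=h/t$. On this block $\delta\le\xi_n\lesssim\delta$.

As long as $\xi_n>2\delta$, we have $d_n\gtrsim\lambda\delta$. By (4.1), $\xi_n$ enters $J$ within $O(1/\lambda)$ steps, which is at most $N'/4$ if $M_0$ is large. It then stays in $J$ until the end of the block, and
$$d_{n+1}=(1-\kappa_n)d_n+(\alpha_n-\alpha_{n+1}),\qquad\kappa_n=\frac{\ell(\xi_n)-\ell(\xi_{n+1})}{d_n}\asymp\lambda,\qquad\kappa_n\le1 .$$
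The initial value in this recursion is $O(\lambda\delta)$. After another $N'/4$ steps its contribution is $O(\lambda\delta e^{-\lambda N'/M})=O(\delta/N')$. From then on the inhomogeneous terms contribute $\asymp\varepsilon t^2/\lambda=\delta t/h$. So the second half of the block satisfies (4.3).

We choose $h=\min\{1,M_0(\delta/\varepsilon)^{1/(p+1)}\}$ for (a), and $h=1$ for (b) and (c). Then (4.3) holds for large $i$. In case (a),
$$\lambda/t\asymp h^{-p},\qquad\delta/h\asymp t^{\Theta(p+1)}.\tag{4.4}$$

**Step 3.** *We construct nonexpansive mappings.* Let $\vartheta_i\in\mathbb R$. Let $g_i:\mathbb R\to\mathbb C$ vanish outside $J_i$ and have Lipschitz constant at most $\Lambda_i=\frac14t_i(\lambda_i/t_i)^{1/p}$. Define
$$S(\xi,\eta)=\Big(\xi-f(\xi),\ \big(L_i\eta^i+g_i(\xi)\big)_i\Big),\qquad L_i=\tfrac12\big(1+(1-t_i)e^{\sqrt{-1}\,\vartheta_i}\big).$$

We check that $2S-I$ is nonexpansive. Take two points $(\xi,\eta)$ and $(\xi',\eta')$ with $\Delta=\xi'-\xi\ge0$, and let $\Delta_i$ be the length of $J_i\cap[\xi,\xi']$. For their images under $2S-I$, the $p$th power of the distance between the $\xi$-coordinates is at most
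$$\Delta^p-\tfrac12\Delta^{p-1}\sum_i\lambda_i\Delta_i.$$
By convexity, the corresponding quantity for the coordinate $\eta^i$ is at most
$$|\eta^i-\eta'^i|^p+t_i^{1-p}(2\Lambda_i\Delta_i)^p\le|\eta^i-\eta'^i|^p+\tfrac12\lambda_i\Delta_i\Delta^{p-1}.$$
Adding these bounds proves the claim.

The $\xi$-coordinates of $z_s$ and $x_n$ are $\zeta_s$ and $\xi_n$. Their $\eta^i$-coordinates, denoted by $z_s^i$ and $\eta_n$, satisfy
$$z_s^i=\frac{(1-s)g(\zeta_s)}{1-(1-s)L},\qquad\eta_{n+1}=\mu_n\eta_n+(1-\beta_n)(1-\alpha_n)g(\xi_n),\tag{4.5}$$
where $\eta_0=0$ and $\mu_n=\beta_n+(1-\beta_n)(1-\alpha_n)L$.

**Step 4.** *We prove the first assertion of* (a). Let $\vartheta=0$, and let $g$ be the tent function of slope $\Lambda$ over $[\xi_{n_2},\xi_{n_1}]$. By (4.3) and (4.4), its height is $\asymp t\delta/h$. When $\zeta_s$ is the midpoint of this interval, we have $s\asymp t$ and $z_s^i\asymp\delta/h\asymp s^{\Theta(p+1)}$.

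On the other hand, $|\eta_n|\lesssim Nt\delta/h\asymp\delta$ for $n\le n_2$, and $|\eta_{n+1}|\le(1-t/M)|\eta_n|$ afterwards. By (2.2) and $\alpha_{n_2}\asymp t$, it follows that $|\eta_n|\lesssim t^\theta e^{-t/(M\alpha_n)}$ for all $n$. Since $\{t_i\}$ is geometric,
$$\|x_n\|\lesssim\xi_n+\sum_it_i^\theta e^{-t_i/(M\alpha_n)}\lesssim\alpha_n^\theta.\tag{4.6}$$

**Step 5.** *We prove* (b). Let $\vartheta=t(\lambda/t)^{1/(2p)}$. Then $t\le\vartheta\le\sqrt t$ and $\Lambda=\vartheta^2/(4t)$. For $n_1\le n\le n_2$ we have $|\mu_n|\ge1-Mt$ and $0\le\arg\mu_n\le\vartheta$. For these $n$, put
$$g(\xi_n)=c_0\,\delta\vartheta\,\frac{\min\{n-n_1,\ n_2-n\}}{N}\prod_{l=n_1}^n\frac{\mu_l}{|\mu_l|}.$$
Interpolate linearly, and let $g=0$ outside $[\xi_{n_2},\xi_{n_1}]$. Consecutive values differ by $O(c_0\delta\vartheta^2)$. By (4.3), $g$ is $\Lambda$-Lipschitzian for a small fixed $c_0>0$.

When (4.5) is solved for $\eta_{n_2}$, all the nonzero terms have the same argument. Since $N\asymp1/t$,
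$$|\eta_{n_2}|\gtrsim N\delta\vartheta\asymp\delta(\varepsilon/\delta)^{1/(2p)}\asymp\alpha_{n_2}^{\Theta(2p)}.$$
In contrast, $|z_s^i|\le|g(\zeta_s)|/\operatorname{Im}L\lesssim\delta$, and $z_s^i=0$ unless $\zeta_s\in J_i$. Thus $\|z_s\|\lesssim\zeta_s\lesssim s^\theta$.

**Step 6.** *We construct proximal mappings.* Let $p=2$. Put $\hat\xi_n=\xi_n-f(\xi_n)$ and $\hat J=[\hat\xi_{n_2},\hat\xi_{n_1}]$. The intervals $\hat J_i$ are disjoint, and $\delta\lesssim|\hat J|\le\delta$. By (4.3), the gaps between the $\hat\xi_n$ in $\hat J$ are $\asymp\delta/N$.

Let $F$ be a convex function on $\mathbb R$ with $F'(\xi-f(\xi))=f(\xi)$. On $\hat J$ we have $F'\ge t/4$ and $F''\ge\lambda/4$.

Call $\psi\in C^1(\mathbb R\times\mathbb C)$ *admissible* if it vanishes outside $\hat J\times\mathbb C$ and is the pointwise maximum of a family of $C^2$ functions $\varphi$, each of which is constant outside $\hat J\times\mathbb C$ and satisfies
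$$|\partial_\xi^2\varphi|\le\lambda/16,\qquad|\partial_\xi\nabla_\eta\varphi|\le\sqrt{\lambda t}/8,\qquad\|\nabla^2_\eta\varphi\|\le t/2.\tag{4.7}$$
Let $Q\in C^1(\mathbb R)$ vanish for $\xi\le0$ and have $Q''=\frac\lambda8\mathbf 1_{\hat J}$. By (4.7), each $Q(\xi)+\frac t2|\eta|^2+\varphi$ is convex. Hence $Q(\xi)+\frac t2|\eta|^2+\psi$ is convex. It is also nonnegative, since its value and gradient vanish at the origin.

Given admissible functions $\psi_i$, define $\eta_n,\hat\eta_n\in\mathbb C$ for each $i$ by $\eta_0=0$ and
$$\eta_n=(1+t)\hat\eta_n+\nabla_\eta\psi(\hat\xi_n,\hat\eta_n),\qquad\eta_{n+1}=\beta_n\eta_n+(1-\beta_n)(1-\alpha_n)\hat\eta_n.\tag{4.8}$$
By convexity, the first equation determines $\hat\eta_n$ uniquely. Let $\Gamma$ vanish outside $\hat J$ and interpolate linearly the values
$$\Gamma(\hat\xi_n)=\partial_\xi\psi(\hat\xi_n,\hat\eta_n),\qquad n_1\le n\le n_2 .$$
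This function will cancel the force which $\psi$ exerts on the clock. Suppose that
$$\Gamma_i\text{ is }(\lambda_i/8)\text{-Lipschitzian for every }i,\tag{4.9}$$
and put
$$\phi(\xi,\eta)=F(\xi)+\sum_i\Big(\frac{t_i}2|\eta^i|^2+\psi_i(\xi,\eta^i)-\int_0^\xi\Gamma_i\Big).$$
By (4.9), the function $F-\sum Q_i-\sum\int_0^\xi\Gamma_i$ is convex. So $\phi$ is finite, convex and lower semicontinuous. It is differentiable where $\xi>0$.

Let $S=\operatorname{prox}_\phi$. The points $x_n=(\xi_n,(\eta_n^i)_i)$ and $\hat x_n=(\hat\xi_n,(\hat\eta^i_n)_i)$ satisfy $x_n=\hat x_n+\nabla\phi(\hat x_n)$. Therefore $\hat x_n=Sx_n$, and $\{x_n\}$ is the explicit sequence.

The path is $z_s=su+(1-s)\hat z_s$, where $\hat z_s=Sz_s=(\hat\zeta_s,(\hat z_s^i)_i)$ minimizes $\phi+\frac s2\|\cdot-u\|^2$. On $\hat J$, (4.7) and (4.9) give
$$|\partial_\xi\psi|+|\Gamma|\le\lambda\delta/8\le F'/2.$$
Hence $\frac12F'\le\partial_\xi\phi\le\frac32F'$ everywhere. The equation $s(1-\hat\zeta_s)=\partial_\xi\phi(\hat z_s)$ then gives $\hat\zeta_s\asymp s^\theta$. By continuity, $\hat\zeta_s$ takes every small positive value. Finally,
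$$\hat z^i_s\text{ minimizes }\ \tfrac12(s+t_i)|\eta|^2+\psi_i(\hat\zeta_s,\eta),\tag{4.10}$$
so it vanishes unless $\hat\zeta_s\in\hat J_i$.

We shall use two cutoff functions. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $\hat J$ and equal to $1$ on its middle three fifths, with $|\chi'|\lesssim\delta^{-1}$ and $|\chi''|\lesssim\delta^{-2}$. Let $\Pi_R(\eta)=R\,\Pi(\eta/R)$, where $\Pi:\mathbb C\to\mathbb C$ is a fixed smooth mapping with compact support which is the identity on the unit disc.

**Step 7.** *We prove the second assertion of* (a). Let $R=\delta/h$ and
$$\psi(\xi,\eta)=-c_0\,tR\,\chi(\xi)\operatorname{Re}\Pi_R(\eta).$$
By (4.4), $\lambda\asymp t/h^2$. So the three derivatives in (4.7) are $O(c_0\lambda)$, $O(c_0\sqrt{\lambda t})$ and $O(c_0t)$, respectively.

Since $|\nabla_\eta\psi|\lesssim tR$, (4.8) gives $|\eta_n|+|\hat\eta_n|\lesssim NtR\asymp\delta$ and $|\hat\eta_{n+1}-\hat\eta_n|\lesssim tR$ between $n_1$ and $n_2$. Consecutive values of $\Gamma$ therefore differ by
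$$O\big(c_0\lambda\delta/N+c_0\sqrt{\lambda t}\,tR\big)=O(c_0\lambda\delta/N).$$
Thus $\psi$ is admissible and (4.9) holds for a small fixed $c_0\in(0,1]$.

For $n\ge n_2$ we have $|\eta_{n+1}|\le(1-t/M)|\eta_n|$, so (4.6) holds again. When $\chi(\hat\zeta_s)=1$, we have $s\asymp t$, and (4.10) gives
$$\hat z^i_s=\frac{c_0tR}{s+t}\asymp s^{\Theta(3)}.$$

**Step 8.** *We prove* (c). Let $\omega=(\lambda/t)^{1/6}=(\varepsilon/\delta)^{1/6}$. Then $\omega\to\infty$ and $\omega^2t\to0$ as $i\to\infty$. Put
$$K=M_1\omega^2t,\qquad\delta'=c_0\delta,\qquad R=\omega^2\delta .$$
We shall first choose $M_1$ large, then $c_0\in(0,1]$ small, and then $i$ large.

Let $\vartheta(\xi)$ be smooth and nondecreasing, with $\vartheta'$ supported in the middle fifth of $\hat J$. Let its total increase be $\omega$, and let $|\vartheta'|\lesssim\omega/\delta$ and $|\vartheta''|\lesssim\omega/\delta^2$. With $e(\xi)=e^{\sqrt{-1}\,\vartheta(\xi)}$ and the real inner product of $\mathbb C$, define
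$$d(\xi,\eta)=\chi(\xi)\big(\langle\Pi_R(\eta),e(\xi)\rangle-\delta'\big),\qquad\psi=\max_{|a|\le K\delta'}\Big(ad-\frac{a^2}{2K}\Big).$$
Then $\psi$ is nonnegative and of class $C^1$, and $\psi=\frac12Kd^2$ where $|d|\le\delta'$. We have
$$|\partial^2_\xi d|\lesssim\omega^4/\delta,\qquad|\partial_\xi\nabla_\eta d|\lesssim\omega/\delta,\qquad\|\nabla^2_\eta d\|\lesssim1/R .$$
Since $\lambda=\omega^6t$, it follows that $\psi$ is admissible if $M_1c_0$ is small.

As $\psi(\xi,\delta'e(\xi))=0$, (4.10) gives $|\hat z^i_s|\le\delta'$. So $\|z_s\|\lesssim s^\theta$, once (4.9) has been checked.

To follow (4.8) for $n_1\le n\le n_2$, write
$$\eta_n=(X_n+\sqrt{-1}\,Y_n)\,e(\hat\xi_n),\qquad K_n=K\chi(\hat\xi_n)^2,\qquad\tau_n=\vartheta(\hat\xi_n)-\vartheta(\hat\xi_{n+1}).$$
By (4.3), $0\le\tau_n\lesssim\omega t$ and $\sum\tau_n=\omega$. Moreover, $\tau_n=0$ unless $K_n=K$. We show by induction that
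$$0\le X_n\le\delta',\qquad0\le Y_n\le\delta'\sum_{l<n}\tau_l\le\omega\delta'.\tag{4.11}$$

Under (4.11), the components of $\hat\eta_n$ in the same frame are
$$\frac{X_n+K_n\delta'}{1+t+K_n}\qquad\text{and}\qquad\frac{Y_n}{1+t}.$$
Indeed, at this point $|\eta|\le R$ and $|d|\le\delta'$, so it solves the first equation in (4.8). With $c_1=(1-\bar\beta)/2$, the components $X',Y'$ of $\eta_{n+1}$ in this frame satisfy
$$0\le X'\le\delta',\qquad X'\ge X_n+c_1K_n(\delta'-X_n)-Mt\delta',\qquad(1-Mt)Y_n\le Y'\le Y_n .$$
Here $M$ is independent of $M_1$ and $c_0$. Passing to the next frame gives
$$X_{n+1}=X'\cos\tau_n-Y'\sin\tau_n,\qquad Y_{n+1}=Y'\cos\tau_n+X'\sin\tau_n .$$
This rotation decreases $X'$ by at most $\delta'(\tau_n^2+\omega\tau_n)\le M\omega^2t\delta'$. Hence, if $M_1$ is large,
$$X_{n+1}\ge X_n+c_1K\big(\tfrac34\delta'-X_n\big)\qquad\text{whenever }K_n=K.\tag{4.12}$$
These relations give (4.11) at the index $n+1$.

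Before the first nonzero $\tau_n$ there are $\asymp1/t$ consecutive steps with $K_n=K$, and $K/t\to\infty$. By (4.12), $X'\ge X_{n+1}\ge\delta'/2$ whenever $\tau_n>0$. Since $\tau_n^2\lesssim t$, we get
$$Y_{n+1}\ge(1-Mt)Y_n+\tfrac14\delta'\tau_n.$$
As $N\asymp1/t$, it follows that
$$|\eta_{n_2}|\ge Y_{n_2}\gtrsim\omega\delta'\asymp c_0\,\alpha_{n_2}^{\Theta(6)} .$$

It remains to check (4.9), with $M_1$ now fixed. By (4.8) and (4.11), we have $|\hat\eta_n|\le2\omega\delta'$ and $|\hat\eta_{n+1}-\hat\eta_n|\lesssim K\delta'$. For $|\eta|\le2\omega\delta'$,
$$|\partial_\xi d|\lesssim c_0\omega^2,\qquad|\nabla_\eta d|\le1,\qquad|\partial_\xi^2d|\lesssim c_0\omega^3/\delta,\qquad|\partial_\xi\nabla_\eta d|\lesssim\omega/\delta .$$
So in one step $d$ changes by $O(c_0\omega^2\delta t)$, and $\partial_\xi d$ changes by $O(c_0\omega^3t)$. At the points $(\hat\xi_n,\hat\eta_n)$ we have $|d|\le\delta'$ and $\Gamma=Kd\,\partial_\xi d$. Therefore $\Gamma$ changes by
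$$O(c_0^2\omega^6\delta t^2)=O(c_0^2\lambda\,\delta t).$$
The gaps between the $\hat\xi_n$ are $\asymp\delta t$, so (4.9) holds for small $c_0$. □

We now return to the algorithms of [7].

**Corollary 4.2.** *Consider* (1.1) *and* (1.2) *with $\Omega\ne\emptyset$ and fixed $r,\lambda,\nu>0$. Let $V$ be $l$-Lipschitzian, and let $G$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Suppose, as in* [7], *that*
$$0<\mu<2\eta/\kappa^2,\qquad\gamma\ge0,\qquad\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
*Assume* (A$_\sigma$), *$0\le\beta_n\le\bar\beta<1$ and $0<\theta\le1$.*

1. *If $\|z_t-q\|=O(t^\theta)$, and* (3.6) *holds with $c=\tau-\gamma l$ and $k=4$, then $\|x_n-q\|=O\big(\alpha_n^{\min\{\theta,(3\theta+\sigma)/4\}}\big)$.*
2. *If $\|x_n-q\|=O(\alpha_n^\theta)$, then $\|z_t-q\|=O\big(t^{\min\{\theta,(2\theta+\sigma)/3\}}\big)$.*

*Neither exponent can be increased, even for the problem of finding the minimum-norm point of $\Omega$.*

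*Proof.* Take $D$ to be the whole space, $P=T_r$, $S=J^B_\lambda A_\nu$ and $W=\gamma V+(I-\mu G)S$. The three resolvents are nonexpansive, and $I-\mu G$ is $(1-\tau)$-Lipschitzian; see [7, Section 2]. So $W$ is $(1-c)$-Lipschitzian, and (3.1) becomes (1.1)–(1.2). Now apply Theorems 3.3(ii) and 3.4.

For sharpness, take $C=E_2$, $T=G=I$, $A=V=0$ and $\mu=1$. Let $J^B_\lambda$ be one of the mappings of Theorem 4.1, translated so that $u$ becomes the origin. □

The last result uses the familiar device of continuation in stages.

**Corollary 4.3.** *Let $0<\theta\le1$.*

1. *Let $\{\alpha_n\}$ satisfy* (A$_\sigma$) *for some $\sigma\ge0$. Then there is a convex minimization problem with $\|z_t-q\|=O(t^\theta)$ and $\limsup n^{\theta'}\|x_n-q\|>0$, where $\theta'=\max\{5\theta/6,\ \theta/(1+\theta)\}<\theta$.*
2. *Let $\alpha_n=2^{-i}$ on successive blocks of $\lceil2^{i+1}/(c(1-\bar\beta))\rceil$ indices, $i\ge1$. Then, in every Banach space, $\|z_t-q\|=O(t^\theta)$ implies $\|x_n-q\|=O(n^{-\theta})$.*

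*Proof.* (1) For $k=6$, the function $\sigma\mapsto\Theta(6)/(1+\sigma)$ is monotone on $[0,\theta]$ and decreasing afterwards. Its maximum is therefore $\theta'$. Apply Theorem 4.1(c).

(2) Let $m_i$ be the first index of the $i$th block. Proposition 3.1(1) with $s=2^{-i}$ gives
$$\|x_{m_{i+1}}-q\|\le e^{-2}\|x_{m_i}-q\|+2\|z_s-q\| .$$
Within the block the same bound holds with $1$ in place of $e^{-2}$. Since $e^{-2}<2^{-\theta}$ and $m_{i+1}\asymp2^i$, the claim follows. □

*Remark* 4.4. 1) Condition (A) in Theorem 3.2 cannot be replaced by $\alpha_n\downarrow0$ and $\sum\alpha_n=\infty$. Suppose that $\sum\alpha_n=\infty$ and $n\alpha_n\to0$. Choose $t_i\to0$ so that the intervals $[t_i,2t_i]$ are disjoint and $\sum_it_i\,\#\{n:\alpha_n\ge t_i\}<\infty$. Let $g$ be the sum of the tent functions of slope $1$ over these intervals.

On $\mathbb R^2$ with the $\ell_1$-norm, the mapping $S(\xi,\eta)=(0,\eta+g(\xi))$ is nonexpansive. In (1.3) with $u=(1,0)$, the path $z_t=(t,(1-t)g(t)/t)$ diverges. But $x_n\to0$, because $\xi_{n+1}=\alpha_n$, $\eta_{n+1}=(1-\alpha_n)(\eta_n+g(\xi_n))$ and $\sum g(\alpha_n)<\infty$.

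2) Some condition like (3.6) is necessary. For (1.3) with $S=I$, $x_0\ne u$ and $\alpha_n=\kappa/(n+n_0)$, the path is constant, while $\|x_n-u\|\asymp n^{-\kappa}$.

3) Theorem 3.4 is sharp for every $p\in[1,2]$. Theorem 3.3 is sharp in cases (ii) and (iii), and in case (i) for $p=1$. For the class of all $p$-smooth spaces with $p>1$, we have only shown that the best exponent in case (i) lies between $\Theta(p+1)$ and $\Theta(2p)$.

4) The examples of Theorem 4.1 are infinite dimensional and depend on the prescribed sequences $\{\alpha_n\}$ and $\{\beta_n\}$.
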